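\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\lbd}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\Pr}}

\begin{document}

\title{Feasibility Thresholds for the Cost of Age of Information on a Shared Unreliable Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when some scheduling policy keeps the average cost of age of information (AoI) finite in a multiuser system with Bernoulli packet generation, one-packet buffers, and one transmission per slot over links with independent errors. The known single-user conditions are not sufficient. We derive a necessary and sufficient condition for an arbitrary non-decreasing cost shared by all users, and another for individual costs of order $h^{-\gamma_n}e^{s_nh}$ at age $h$. In the second case, sharing the channel does not reduce the growth rate $s_n$ that any user can afford. It raises the threshold on $\gamma_n$ for users whose growth rate equals the limit of their link, by an explicit amount that need not be an integer. An index policy achieves a finite cost whenever the condition holds. For purely exponential costs, so does the closed-form Whittle index policy of Tang, Sun, Yang, and Zhou.
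\end{abstract}

\section{Introduction}

Real-time monitoring and control depend on fresh information, which is commonly measured by the age of information (AoI) \cite{Kaul}. The damage caused by stale information can grow quickly. For example, the estimation error of an unstable plant grows exponentially with the AoI \cite{Wu,Liu}. Over an unreliable channel, the average of such a cost may be infinite under every scheduling policy, and then there is nothing to optimize.

Index based scheduling was developed for the average AoI in \cite{Kadota} and for general non-decreasing costs $v$ in \cite{Tripathi}. Stochastic packet generation was added in \cite{Tang}, with one-packet buffers, and in \cite{Nino}, without buffers. These designs decouple the system into single-user problems. For a link with error probability $\e$, \cite{Tripathi} assumed $\sum_h\e^hv(h)<\infty$, which makes the single-user cost finite. For a generation probability $\lbd$, \cite{Tang} noted that a finite cost requires
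\begin{equation}\label{eq:two}
\sum_{h}\e^hv(h)<\infty\quad\text{and}\quad\sum_h(1-\lbd)^hv(h)<\infty .
\end{equation}
Neither work asked what is sufficient when the users compete for the channel.

The closest results concern remote estimation, where costs are essentially exponential and a packet is always available. In \cite{Liu,Liu2}, exact stability conditions were obtained for fading channels whose statistics are the same for all sensors. For sensor-dependent error probabilities, \cite{Wu} gave a necessary condition and a separate sufficient one. With one channel, the sufficient condition pairs the fastest-growing cost with the least reliable link, even when they belong to different sensors. To our knowledge, no exact condition is available for the model of \cite{Tang}.

In this paper, we determine what must be added to \eqref{eq:two}. For an arbitrary common cost, the new requirement is $\sum_hh^{K-1}\e^hv(h)<\infty$, where $\e$ is the largest error probability and $K$ links attain it. Our main result treats individual costs of order $h^{-\gamma_n}e^{s_nh}$, for all generation and error probabilities and including the boundary cases. We design one index policy under which the AoI tails of all users decay at their dedicated-channel exponential rates. We then show that sharing has an unavoidable polynomial price, and we find its exact degree. As a by-product, the necessary condition of \cite{Wu} is sufficient, even with one channel. Our policy is related in spirit to largest weighted delay first \cite{Stolyar}, and the proofs use the standard tools of exponential martingales and changes of measure.

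\section{System Model and Problem Formulation}

We use the model of \cite{Tang}. A base station (BS) serves user equipments (UEs) $U_1,\dots,U_N$ in slots $t=1,2,\dots$. In each slot, a packet for $U_n$ is generated with probability $\lbd_n\in(0,1]$. It replaces any packet in the buffer of $U_n$ and can be sent from the next slot on. The BS transmits to at most one UE per slot, and a transmission to $U_n$ fails with probability $\e_n\in[0,1)$. All generations and channel outcomes are independent, and the BS learns each outcome immediately.

At the start of slot $t$, let $a_n(t)$ be the age of the newest packet generated for $U_n$. Let $h_n(t)\ge a_n(t)$ be the AoI, i.e., the age of the newest packet delivered to $U_n$. Then
\begin{equation}
h_n(t+1)=\begin{cases}a_n(t)+1,&\text{if $U_n$ has a success in slot $t$},\\ h_n(t)+1,&\text{otherwise.}\end{cases}
\end{equation}
The buffer is non-empty exactly when $a_n(t)<h_n(t)$. We start from $a_n(1)=h_n(1)=1$.

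Each UE has a non-negative, non-decreasing cost function $v_n$. We call the system \emph{feasible} if some causal, possibly randomized, policy achieves
\begin{equation}
\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E\,v_n(h_n(t))<\infty .
\end{equation}

Let $X_n$ and $Y_n$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-\e_n$ and $\lbd_n$. If $U_n$ is served in every slot, then $h_n(t)$ is distributed as $\min\{t,X_n+Y_n\}$. Indeed, we look back to the last success, and from there to the last generation. No policy gives a stochastically smaller AoI. Hence, feasibility requires
\begin{equation}\label{eq:alone}
\E\,v_n(X_n+Y_n)<\infty
\end{equation}
for every $n$. When \eqref{eq:alone} holds, we say that $U_n$ is \emph{feasible alone}. Since
\[
\Pr(X_n+Y_n=h)=\lbd_n(1-\e_n)\sum_{i+j=h-2}\e_n^i(1-\lbd_n)^j,
\]
condition \eqref{eq:alone} is \eqref{eq:two} when $\e_n\ne1-\lbd_n$, and is $\sum_hh\e_n^hv_n(h)<\infty$ when $\e_n=1-\lbd_n$.

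We define the decay rates
\[
r_n=-\log\e_n,\qquad \ell_n=-\log(1-\lbd_n),
\]
which may be infinite. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the time, the ages, or the history. We write $f\asymp g$ if $cg\le f\le Cg$ for all large arguments.

\section{Feasibility Conditions and Index Policies}

In this section, we first treat a common cost function. We then design an index policy and use it to settle the case of individual costs.

An \emph{index policy} serves, in each slot, a UE with the largest index $\phi_n(a_n,h_n)$ among those with non-empty buffers. Ties are broken by any fixed rule. The \emph{oldest-first} policy has $\phi_n(a,h)=h$.

\begin{Theorem}\label{T1}
Let $v_n=v$ for all $n$. Let $\e=\max_n\e_n$, and let $K$ be the number of UEs with $\e_n=\e$. The system is feasible if and only if every UE is feasible alone and
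\begin{equation}\label{eq:common}
\sum_hh^{K-1}\e^hv(h)<\infty .
\end{equation}
In that case, the oldest-first policy has a finite average cost.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{A}.\end{IEEEproof}

For identical links with $\lbd_n=1$, oldest-first is the round robin with retransmissions studied in \cite{Kadota}, and Theorem~\ref{T1} is elementary. Individual costs are harder, because a UE with a reliable link may have a cost that grows too fast to wait for a UE with a poor link.

We assign to each UE a finite growth rate $s_n\le\min\{r_n,\ell_n\}$. We call $U_n$ \emph{critical} if $s_n=r_n$, and we call two critical UEs \emph{tied} if they have the same error probability. For a critical $U_n$, we define
\begin{equation}\label{eq:kappa}
\kappa_n=\sum_{j:\,s_j>r_n}\frac{\log\dfrac{1-\e_j}{\e_n-\e_j}}{\log\dfrac{s_j}{s_j-r_n}} .
\end{equation}
Every term is finite and positive, since $r_j\ge s_j>r_n$ gives $\e_j<\e_n$.

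\begin{Theorem}\label{T2}
Let $0<s_n\le\min\{r_n,\ell_n\}$ be finite for all $n$. Number the UEs so that $s_1\ge\dots\ge s_N$, placing non-critical UEs first among those with equal $s_n$. For a critical $U_n$, let $i_n$ be the number of critical $U_j$ with $j\le n$ and $s_j=s_n$. For every $b>0$, there is a $B>0$ such that the index policy
\begin{equation}\label{eq:index}
\phi_n(a,h)=s_nh+(N-n)B\log h
\end{equation}
satisfies, for every $n$ and as $h\to\infty$,
\begin{equation}\label{eq:tail}
\sup_t\Pr(h_n(t)\ge h)\le h^{\nu_n+o(1)}e^{-s_nh},
\end{equation}
where
\[
\nu_n=\begin{cases}
-b,&\text{if }s_n<\min\{r_n,\ell_n\},\\
0,&\text{if }s_n=\ell_n<r_n,\\
\kappa_n+i_n-1,&\text{if }s_n=r_n<\ell_n,\\
\max\{1,\kappa_n+i_n-1\},&\text{if }s_n=r_n=\ell_n.
\end{cases}
\]
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{B}.\end{IEEEproof}

When all the values $\min\{r_n,\ell_n\}$ are finite, we may take them as the $s_n$. Every UE then obtains the AoI violation exponent of a dedicated channel, under one policy. The next theorem shows that the polynomial factors in \eqref{eq:tail} give the exact feasibility boundary.

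\begin{Theorem}\label{T3}
Let $v_n(h)\asymp h^{-\gamma_n}e^{s_nh}$ for all $n$, with $s_n\ge0$ and $\gamma_n\in\mathbb R$. The system is feasible if and only if every UE is feasible alone and every critical $U_n$ satisfies
\begin{equation}\label{eq:main}
\gamma_n>\kappa_n+k_n,
\end{equation}
where $k_n=|\{j:s_j=r_j=r_n,\ \gamma_j\le\gamma_n\}|$. In that case, a policy of the form \eqref{eq:index} has a finite average cost.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{C}.\end{IEEEproof}

For these costs, $U_n$ is feasible alone in exactly two cases. The first is $s_n<\min\{r_n,\ell_n\}$. The second is $s_n=\min\{r_n,\ell_n\}$, with $\gamma_n>1$ if $r_n\neq\ell_n$ and $\gamma_n>2$ if $r_n=\ell_n$. Polynomial costs and AoI violation costs have $s_n=0$.

We remark that \eqref{eq:kappa} has a simple interpretation. Suppose that $U_n$ has been failing for $x$ slots, which has probability about $e^{-r_nx}$. A UE with $s_j>r_n$ can then be left waiting only up to an age of about $r_nx/s_j$. It must therefore interrupt $U_n$ at times that grow by the ratio $s_j/(s_j-r_n)$. During an interruption, $U_n$ ages without having to fail. This multiplies the probability of a large AoI by $\E\,\e_n^{-X_j}=(1-\e_j)/(\e_n-\e_j)$. The product of these factors up to age $h$ is of order $h^{\kappa_n}$.

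Away from the boundary, the choice of index matters much less.

\begin{Theorem}\label{T4}
Let $v_n(h)\le Ce^{s_nh}$ with $0<s_n<\min\{r_n,\ell_n\}$ for all $n$. Every index policy with
\begin{equation}\label{eq:class}
\phi_n(a,h)=s_nh+o(h)\quad\text{uniformly in }a<h
\end{equation}
has a finite average cost. In particular, for $v_n(h)=\beta_n^h$ with $\beta_n>1$, the system is feasible if and only if
\[
\beta_n\max\{\e_n,1-\lbd_n\}<1\quad\text{for all }n.
\]
In that case, the closed-form index of \cite{Tang}, applied to the non-empty buffers, gives a finite average cost.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{D}.\end{IEEEproof}

In the estimation problem of \cite{Wu}, we have $\lbd_n=1$. The error variance of a plant with spectral radius $\rho_n$ is $O((\rho_n^2+\delta)^h)$ at age $h$ for every $\delta>0$ \cite[Lemma~1]{Liu}. Thus, by Theorem~\ref{T4}, the necessary condition $\max_n\rho_n^2\e_n<1$ of \cite[Assumption~1]{Wu} is sufficient for a finite average error, even with one channel.

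\section{Numerical Result and Discussion}

In this section, we evaluate the conditions above on three examples. All values come from the formulas, and no simulation is used.

We first consider $N$ identical UEs with $\e=0.1$ and $v(h)\asymp10^hh^{-\gamma}$. For $\lbd\ge0.9$, both series in \eqref{eq:two} converge when $\gamma>1$. By Theorem~\ref{T1}, feasibility instead requires $\gamma>N$ if $\lbd>0.9$, and $\gamma>\max\{N,2\}$ if $\lbd=0.9$. For example, one UE with $\lbd=1$ can afford the cost $10^h/h^2$, while two such UEs cannot.

We next consider two critical UEs with $\lbd_1=\lbd_2=1$, $\e_2=0.1$, and $\gamma_1=3/2$. Table~\ref{tab} lists the value that $\gamma_2$ must exceed. For $\e_1=0.01$, it is $1+\log_211$.

\begin{table}[h]
\centering
\caption{Feasibility threshold on $\gamma_2$ (the threshold for $U_2$ alone is $1$)}\label{tab}
\begin{tabular}{c|cccc}
$\e_1$&$0.1$&$0.05$&$0.01$&$0.001$\\ \hline
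Threshold&$2$&$3.01$&$4.46$&$6.70$
\end{tabular}
\end{table}

We observe that a critical neighbor with a better link is more harmful than one with an equal link. This holds in general. When $s_j=r_j>r_n$, the strict convexity of $e^{-x}$ gives $(1-\e_j)/r_j>(\e_n-\e_j)/(r_j-r_n)$, so the $j$th term of \eqref{eq:kappa} exceeds one.

We finally consider exponential costs with $\lbd_1=\lbd_2=1$, $(\beta_1,\e_1)=(50,0.01)$, and $(\beta_2,\e_2)=(1.9,0.5)$. Since $\beta_1\e_2=25$, the sufficient condition of \cite{Wu} asks for two channels. By Theorem~\ref{T4}, one channel is enough.

\section{Conclusion}

This paper determined when the average cost of AoI can be made finite, for an arbitrary common cost and for individual costs of order $h^{-\gamma_n}e^{s_nh}$. For the latter, sharing the channel preserves the exponential limit of every UE and imposes the polynomial threshold \eqref{eq:main} on critical UEs. We did not treat individual costs of irregular growth. We also leave open whether the Whittle index policy has a finite cost in every feasible system with $s_n=\min\{r_n,\ell_n\}$ for some $n$.

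\appendices

\section{Proof for Theorem~\ref{T1}}\label{A}

Let $Z$ be a sum of $K$ independent geometric variables with success probability $1-\e$. Condition \eqref{eq:common} is equivalent to $\E\,v(Z)<\infty$.

We first prove necessity. Consider the $h$ slots before slot $t$, where $h<t$, and the $K$ UEs with $\e_n=\e$. Draw in advance the outcomes of the first $h$ transmissions to this group from slot $t-h$ on. With probability $\Pr(Z>h)$, fewer than $K$ of them succeed, and then some UE has $h_n(t)>h$. Thus, $\max_nh_n(t)$ is stochastically at least $\min\{t,Z\}$, and feasibility gives $\E\,v(Z)<\infty$.

We next prove sufficiency under oldest-first. Fix $h\le t$ and put $\sigma=t-h$. Call a UE \emph{old} until it receives a packet generated after slot $\sigma$. Then $\max_nh_n(t)\ge h$ exactly when some UE is old at the start of slot $t$.

Let $\sigma+Y_n$ be the first generation slot of $U_n$ after $\sigma$, and let $Y=\max_nY_n$. Let $R$ be the set of UEs that are old at the start of slot $\sigma+Y+1$. It contains every $U_n$ with $Y_n=Y$. From that slot on, only old UEs are served while any remain, and each needs one success. Hence,
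\[
\Pr\Big(\max_nh_n(t)\ge h\Big)=\Pr\Big(Y+\sum_{j\in R}X_j\ge h\Big),
\]
where the $X_j$ are independent of $R$ and of the $Y_n$. The event $|R|=1$ contributes at most $\sum_n\Pr(X_n+Y_n\ge h)$.

If $Y=y$ and $|R|\ge2$, there are $n\ne j$ with $Y_n=y$ and $j\in R$. Either $Y_j>y/2$, or $U_j$ is old with a non-empty buffer in slots $\sigma+\lfloor y/2\rfloor+1,\dots,\sigma+y$. In the second case, all these slots go to old UEs. A UE is no longer old after its second success in these slots, so they contain at most $2N$ successes. Given the generation times of $U_n$, both cases have probability at most $Ce^{-cy}$. With $q=1-\min_n\lbd_n$, we obtain
\[
\Pr(Y=y,\,|R|\ge2)\le Cq^{y-1}e^{-cy}.
\]
For large $x$, we have $\Pr(\sum_{j=1}^NX_j\ge x)\le Cx^{K-1}\e^x$. We now sum over $y$. For large $h$, the event $|R|\ge2$ contributes at most $Ch^{K-1}\e^h$ if $\e>qe^{-c}$, and at most $Ch^K(qe^{-c})^h\le Cq^h$ otherwise. Therefore, uniformly in $t$ and for large $h$,
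\[
\Pr\Big(\max_nh_n(t)\ge h\Big)\le C\Pr(Z\ge h)+C\sum_n\Pr(X_n+Y_n\ge h).
\]
Since $v$ is non-decreasing, \eqref{eq:alone} and \eqref{eq:common} bound $\E\,v(\max_nh_n(t))$ uniformly in $t$.

\section{Proof for Theorem~\ref{T2}}\label{B}

We first give two lemmas and a decomposition that hold for every index policy satisfying \eqref{eq:class} with all $s_n>0$. For $0<\xi<r_j$, define
\[
\Lambda_j(\xi)=\frac{1-\e_j}{e^{-\xi}-\e_j}>1,
\]
which increases with $\xi$. Once a slot $\sigma$ is fixed, \emph{time $x$} means slot $\sigma+x$.

\begin{Lemma}\label{L1}
Let $\mathcal U$ be a set of UEs, and let $0<\xi<\min_{j\in\mathcal U}r_j$. Condition on the past and on all generation times. The probability that each of the next $x$ slots goes to a UE in $\mathcal U$, and that each $U_j$ has at most $m_j$ successes in them, is at most
$e^{-\xi x}\prod_{j\in\mathcal U}\Lambda_j(\xi)^{m_j}$.
\end{Lemma}
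\begin{IEEEproof}
Give a slot used by $U_j\in\mathcal U$ the weight $e^\xi$ if it fails and $e^\xi/\Lambda_j(\xi)$ if it succeeds. Give other slots the weight one. Each weight has conditional mean one, so their product has mean one. The claim follows from Markov's inequality.
\end{IEEEproof}

\begin{Lemma}\label{L2}
Suppose that at every time $x\in[x_1,x_2)$, with $x_1\ge1$, some UE has a non-empty buffer and an AoI of at least $x/2$. Then each UE has at most $C(1+\log(x_2/x_1))$ successes in this interval.
\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:class}, the UE served at a large time $x$ has an AoI of at least $cx$. Suppose that it had earlier successes at times $x''<x'$. The packet delivered at $x'$ was generated at time $x''$ or later, so its AoI at time $x$ is at most $x-x''$. Thus $x''\le(1-c)x$, and the success times grow geometrically.
\end{IEEEproof}

We now fix $n$ and write $s=s_n$. Let $\mathcal E(y,h)$ be the event that, at every time $x\in[y,h)$, the following hold: $U_n$ has AoI $x$ and a non-empty buffer, $U_n$ has no success, and the slot goes to one of $U_1,\dots,U_n$. Let $Q(y,h)$ be the supremum of its conditional probability over $\sigma$ and over all histories before time $y$, with $Q(h,h)=1$. Let $P_z$ be the supremum over $t$ of the probability that, in slot $t$, $U_n$ has AoI $z$ and a non-empty buffer while some $U_i$ with $i>n$ is served.

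Suppose that $h_n(t)=h\ge2$, and put $\sigma=t-h$. Let $y\ge2$ be the first time at which a packet of $U_n$ generated after slot $\sigma$ is available. If $y<h$, then at all times $x\in[y,h)$, $U_n$ has AoI $x$, a non-empty buffer, and no success. Either $\mathcal E(y,h)$ occurs, or there is a last time $z\in[y,h)$ at which some $U_i$ with $i>n$ is served, and then $\mathcal E(z+1,h)$ occurs. Hence,
\begin{align}
\Pr(h_n(t)=h)\le{}&\sum_{y=2}^{h}(1-\lbd_n)^{y-2}Q(y,h)\notag\\
&+\sum_{z=2}^{h-1}P_z\,Q(z+1,h),\label{eq:dec}
\end{align}
where the term $y=h$ covers all $y\ge h$, and $0^0=1$.

From here on, we use the policy \eqref{eq:index}, and we put $L=\lceil\log^3h\rceil$.

\begin{Lemma}\label{L3}
If $U_n$ is not critical, there is an $\eta>0$ such that
\begin{equation}\label{eq:Qa}
Q(y,h)\le Ce^{-(s+\eta)(h-y)}.
\end{equation}
If $U_n$ is critical, then uniformly in $2\le y\le h$,
\begin{equation}\label{eq:Qb}
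Q(y,h)\le h^{i_n-1+o(1)}(h/y)^{\kappa_n}e^{-s(h-y)}.
\end{equation}
The factor $h^{i_n-1}$ can be omitted for the part of $\mathcal E(y,h)$ on which no other UE tied with $U_n$ is served.
\end{Lemma}
\begin{IEEEproof}
If $U_n$ is not critical, the numbering gives $r_j>s$ for all $j\le n$. Choose $\xi=s+2\eta$ below all these rates. Lemma~\ref{L2} allows $O(1+\log(1+h-y))$ successes, so Lemma~\ref{L1} gives $Q(y,h)\le C(1+h-y)^Ce^{-\xi(h-y)}$. This proves \eqref{eq:Qa}.

Now let $U_n$ be critical and $h$ large. For $j\le n$, we have $r_j\ge s$, with equality only for $U_n$ and the UEs tied with it. For large $w$,
\begin{equation}\label{eq:Lam}
\Lambda_j(s-1/w)\le\begin{cases}\Lambda_j(s),&\text{if }r_j>s,\\ Cw,&\text{if }r_j=s.\end{cases}
\end{equation}
We condition on all generation times and split the interval at $y'=\min\{h,y+L^2\}$.

On $[y,y')$, Lemma~\ref{L2} allows $O(\log L)$ successes. Lemma~\ref{L1} with $\xi=s-1/L^2$ bounds the probability of $\mathcal E(y,y')$ by
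\[
(CL^2)^{O(\log L)}e^{-s(y'-y)}=h^{o(1)}e^{-s(y'-y)}.
\]

It remains to treat $[y',h)$ when $y'=y+L^2<h$. Let $\Gamma$ be the event that $a_j\le L$ for all $j$ at all times in $[y',h)$. It depends only on generations at time $y$ or later, and $\Pr(\Gamma^c)\le Nhe^{-cL}$. On $\Gamma^c$, Lemma~\ref{L2} and Lemma~\ref{L1} with $\xi=s-1/h$ give the bound $e^{O(\log^2h)}e^{-s(h-y')}$. After multiplication by $\Pr(\Gamma^c)$, this is at most $e^{-s(h-y')}$.

On $\Gamma\cap\mathcal E(y',h)$, suppose that $U_j$, $j<n$, succeeds at time $x\ge y'$ and is served again at time $x'<h$. Its AoI at $x'$ is at most $x'-x+L\le h$. Its index is at least that of $U_n$, so
\[
s_j(x'-x+L)+NB\log h\ge sx'.
\]
Since $x\ge L^2$ and $NB\log h\le s_jL$, we obtain
\begin{equation}\label{eq:space}
(1-2/L)\,s_jx\le(s_j-s)\,x'.
\end{equation}
If $s_j=s$, this is impossible, so $U_j$ has at most one success in $[y',h)$. If $s_j>s$, then \eqref{eq:space} and $\log h=o(L)$ allow at most
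\[
2+\frac{\log(h/y)}{\log(s_j/(s_j-s))}
\]
successes. Moreover, $U_n$ has none. Note that $\Lambda_j(s)=(1-\e_j)/(\e_n-\e_j)$. Lemma~\ref{L1} with $\xi=s-1/h$, together with \eqref{eq:Lam}, therefore gives the bound
\[
Ch^{i_n-1}(h/y)^{\kappa_n}e^{-s(h-y')}.
\]
The factor $h^{i_n-1}$ comes only from the successes of tied UEs. Multiplying the bounds for the two intervals proves the remaining claims.
\end{IEEEproof}

We prove \eqref{eq:tail} by induction from $n=N$ down to $n=1$. Choose $A>1$ larger than $\kappa_j+i_j$ for every critical $U_j$, and put $B=A+b+2$. For $i>n$, the induction hypothesis gives $\Pr(h_i(t)\ge x)\le Cx^Ae^{-s_ix}$.

Let $x$ be the least age at which the index of $U_i$ reaches that of $U_n$ at age $z$. Then $x\le Cz$, so \eqref{eq:index} gives $s_ix\ge sz+B\log z-C$. It follows that
\begin{equation}\label{eq:Pz}
P_z\le Cz^{-b-2}e^{-sz}.
\end{equation}
For $n=N$, we simply have $P_z=0$. It suffices to bound $\Pr(h_n(t)=h)$ by the right side of \eqref{eq:tail}, since summing over larger ages changes only the constant. There are three cases.

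\emph{Case 1: $s<r_n$.} By \eqref{eq:dec}, \eqref{eq:Qa}, and \eqref{eq:Pz},
\[
\Pr(h_n(t)=h)\le Ce^{-sh}\sum_{y=2}^hw(y)e^{-\eta(h-y)},
\]
where $w(y)=y^{-b-2}+(1-\lbd_n)^{y-2}e^{sy}$. The sum is $O(h^{-b-2})$ if $s<\ell_n$ and $O(1)$ if $s=\ell_n$.

\emph{Case 2: $s=r_n<\ell_n$.} Here $w$ is summable. Thus, \eqref{eq:dec}, \eqref{eq:Qb}, and \eqref{eq:Pz} give the bound
\begin{equation}\label{eq:case2}
h^{\kappa_n+i_n-1+o(1)}e^{-sh}.
\end{equation}

\emph{Case 3: $s=r_n=\ell_n$.} The second sum in \eqref{eq:dec}, and the terms with $y<L$ in the first sum, are again bounded by \eqref{eq:case2}. The term $y=h$ is at most $Ce^{-sh}$. For $L\le y<h$, let $\mathcal G_y$ be the event that every other UE has, before time $y$, received a packet generated after time $y/4$.

Suppose that $U_j$ has not received such a packet. Either it has no generation at times in $(y/4,y/2)$, or it has a non-empty buffer and an AoI of at least $x/2$ at every time $x\in[y/2,y)$. In the second case, all these slots are used, and by Lemma~\ref{L2} they contain $O(1)$ successes. Lemma~\ref{L1} with a fixed small $\xi$ then gives
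\[
\Pr(\mathcal G_y^c\mid\text{generation times of }U_n)\le Ce^{-cy}.
\]
The event $\mathcal G_y$ is determined before time $y$. By \eqref{eq:Qb}, the total contribution of the events $\mathcal G_y^c$ is thus bounded by \eqref{eq:case2}.

On $\mathcal G_y$, a UE tied with $U_n$ has, at any time $x\in[y,h)$, an index of at most $s(x-y/4)+NB\log h<sx$. It is therefore never served on $\mathcal E(y,h)$. By the last claim of Lemma~\ref{L3}, the events $\mathcal G_y$ contribute at most
\[
h^{o(1)}e^{-sh}\sum_{y\le h}(h/y)^{\kappa_n}=h^{\max\{1,\kappa_n\}+o(1)}e^{-sh}.
\]
Together with \eqref{eq:case2}, this completes the induction.

\section{Proof for Theorem~\ref{T3}}\label{C}

We first prove sufficiency. If $s_n=0$, we bound $v_n(h)$ by $Ce^{sh}$, where $s>0$ is smaller than all $r_j$ and $\ell_j$, and we replace $(s_n,\gamma_n)$ by $(s,0)$. This does not affect \eqref{eq:main}. We number tied UEs in order of non-decreasing $\gamma_n$, so that $i_n\le k_n$. For large $b$, conditions \eqref{eq:alone} and \eqref{eq:main} give $\gamma_n>\nu_n+1$ for all $n$. By Theorem~\ref{T2},
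\[
\sup_t\E\,v_n(h_n(t))\le C+C\sum_hh^{\nu_n-\gamma_n+o(1)}<\infty.
\]

We next prove necessity. Fix a policy with a finite average cost, so that every UE is feasible alone. Fix a critical $U_n$ and write $\e=\e_n$, $s=s_n$, $\kappa=\kappa_n$, and $k=k_n$. Let $S$ be the set of $k$ UEs counted by $k_n$, and let $F=\{j:s_j>s\}$. For $j\in F$, put $\alpha_j=1-s/s_j$ and $\Lambda_j=(1-\e_j)/(\e-\e_j)$.

There is a constant $M$ with the following property. For every integer $H$, we can choose $T\ge H$ so large that an independent slot $\tau$, uniform on $\{1,\dots,T\}$, satisfies
\begin{equation}\label{eq:M}
\E\,v_j(h_j(\tau+x))\le M\quad\text{for all $j$ and }0\le x\le H.
\end{equation}
We show that, for $h_0\le h\le H$,
\begin{equation}\label{eq:lb}
\Pr\Big(\max_{j\in S}h_j(\tau+H)>h\Big)\ge c\,h^{\kappa+k-1}\e^h,
\end{equation}
where $c$ and $h_0$ do not depend on $H$.

\emph{Step 1: Change of measure.} Let time $x$ denote slot $\tau+H-h+x$, and call the times $0,\dots,h-1$ the window. For a large constant $x_*$ to be chosen, put
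\[
m_j=\left\lfloor\frac{\log(h/(2x_*))}{\log(1/\alpha_j)}\right\rfloor,\qquad j\in F.
\]
A slot of the window is \emph{special} if it goes to some $U_j$, $j\in F$, that has had fewer than $m_j$ successes in the window so far. All other slots of the window are \emph{ordinary}. To each ordinary slot we attach a coin with success probability $1-\e$. If the slot goes to a UE in $S$, the coin is the transmission outcome. Otherwise, it is an independent dummy.

Define $\tP$ by two changes. A special slot of $U_j$ fails with probability $\e_j/\e$, and each coin succeeds with probability $1/h$. The policy and all other randomness are unchanged. The likelihood ratio $d\Pr/d\tP$ is a product over slots, with the factors
\[
\begin{array}{ll}
\e&\text{for a special failure},\\
\e\Lambda_j&\text{for a special success of }U_j,\\
\e/(1-1/h)&\text{for a failed coin},\\
(1-\e)h&\text{for a successful coin}.
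\end{array}
\]
For large $h$, every factor is at least $\e$. Hence, $\tP(\mathcal A)\le\e^{-x}\Pr(\mathcal A)$ for any event $\mathcal A$ determined before time $x$.

\emph{Step 2: The UEs in $F$ must be served.} Let $\mathcal B$ be the event that some $U_j$, $j\in F$, has an AoI above $(1-\alpha_j)x+\sqrt x$ at some time $x\in[x_*,h]$. Note that $s_j(1-\alpha_j)=s$ and $\e^{-x}=e^{sx}$. Markov's inequality, \eqref{eq:M}, and Step~1 give
\begin{equation}\label{eq:bad}
\tP(\mathcal B)\le C\sum_{j\in F}\sum_{x\ge x_*}x^Ce^{-s_j\sqrt x}.
\end{equation}
Put $q_0=e^{-1}2^{1-k}/(k-1)!$ and $u(x)=x+x^{3/4}$. Choose $x_*$ so large that \eqref{eq:bad} is at most $q_0/2$ and that, for all $j\in F$ and $x\ge x_*$,
\[
\alpha_jx-\sqrt x\ge1\quad\text{and}\quad u(\alpha_jx-\sqrt x)\ge\alpha_ju(x).
\]
The last inequality holds for large $x$ because $\alpha_j^{3/4}>\alpha_j$.

On $\mathcal B^c$, for every $x\in[x_*,h]$, $U_j$ has a success at some time $x'\in(\alpha_jx-\sqrt x,\,x)$, and $u(x')\ge\alpha_ju(x)$. We iterate this from $x=h$. Since $u(x)\le2x$, the $i$th success found occurs at a time of at least $\alpha_j^ih/2$, which is at least $x_*$ for $i\le m_j$. Thus, on $\mathcal B^c$, each $U_j$ with $j\in F$ has exactly $m_j$ special successes.

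\emph{Step 3: Proof of \eqref{eq:lb}.} Under $\tP$, the expected number of special slots is at most $\sum_{j\in F}m_j/(1-\e_j/\e)=O(\log h)$. Hence, with probability $1-o(1)$, at least $h/2$ slots are ordinary.

Draw $h$ coins in advance under $\tP$ and use them in order. The probability that exactly $k-1$ succeed, all among the first $\lfloor h/2\rfloor$, tends to $q_0$. Let $\mathcal W$ be the event that the window contains exactly $k-1$ successful coins and exactly $m_j$ special successes of each $U_j$, $j\in F$. By the two estimates above and Step~2, $\tP(\mathcal W)\ge q_0/4$ for large $h$. On $\mathcal W$,
\[
\frac{d\Pr}{d\tP}\ge\e^h\Big(\frac{(1-\e)h}{\e}\Big)^{k-1}\prod_{j\in F}\Lambda_j^{m_j}\ge c\,h^{\kappa+k-1}\e^h.
\]
On $\mathcal W$, the $k$ UEs in $S$ have at most $k-1$ successes in the window. One of them therefore has an AoI above $h$ in slot $\tau+H$. This proves \eqref{eq:lb}.

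\emph{Step 4: Summation.} Put $g(h)=h^{-\gamma_n}e^{sh}$. For large $z$, we have $\sum_{h\le z}g(h)\le Cg(z)\le Cv_j(z)$ for all $j\in S$, because $\gamma_j\le\gamma_n$. We enlarge $h_0$ if necessary, multiply \eqref{eq:lb} by $g(h)$, and sum. By \eqref{eq:M},
\[
\sum_{h=h_0}^Hh^{\kappa+k-1-\gamma_n}\le C\sum_{j\in S}\E\,v_j(h_j(\tau+H))\le CkM.
\]
Letting $H\to\infty$ gives $\gamma_n>\kappa+k$.

\section{Proof for Theorem~\ref{T4}}\label{D}

Number the UEs so that $s_1\ge\dots\ge s_N$. Choose $1<\mu_1<\dots<\mu_N<\mu$ such that $\mu s_j<\min\{r_j,\ell_j\}$ for all $j$. We show by downward induction that
\begin{equation}\label{eq:exp}
\sup_t\Pr(h_n(t)\ge h)\le Ce^{-\mu_ns_nh},
\end{equation}
which gives a finite average cost.

Lemma~\ref{L2} and Lemma~\ref{L1} with $\xi=\mu s_n$ give
\[
Q(y,h)\le C(1+h-y)^Ce^{-\mu s_n(h-y)}.
\]
Suppose that $U_i$, $i>n$, is served while $U_n$ has AoI $z$ and a non-empty buffer. Then \eqref{eq:class} gives $s_ih_i\ge s_nz-o(z)$. By induction, $P_z\le Ce^{-\mu_{n+1}s_nz+o(z)}$ for $n<N$, while $P_z=0$ for $n=N$. Substituting these bounds and $\ell_n>\mu s_n$ into \eqref{eq:dec} proves \eqref{eq:exp}.

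For $v_n(h)=\beta_n^h$, condition \eqref{eq:alone} is exactly $\beta_n\max\{\e_n,1-\lbd_n\}<1$. It remains to show that the logarithm of the index in \cite[Theorem~3]{Tang} satisfies \eqref{eq:class} with $s_n=\log\beta_n$. We omit $n$. That index is built from
\begin{gather*}
\theta(x)=\sum_{i\ge0}\e^iv(x+i),\qquad\psi(x)=\sum_{i\ge0}(1-\lbd)^iv(x+i),\\
\omega(x)=\frac{\E\,v(x+X+Y-1)}{\lbd(1-\e)},
\end{gather*}
which here are positive multiples of $\beta^x$. Apart from the factor $1-\e$, the index has one of the two forms
\begin{gather}
\psi(h)-\psi(a)+\lbd\e\big(\omega(h)-\omega(a)\big),\label{eq:I1}\\
\lbd(1-\e)D\,\omega(D)-\sum_{1\le x\le D}v(x).\label{eq:I2}
\end{gather}
In \eqref{eq:I2}, either $a=1$ and $D=h-1$, or $D\ge a\ge2$ solves
\begin{align}
&\e\theta(D+1)+\lbd(1-\e)(a+1/\lbd-1)\,\omega(D)\notag\\
&\qquad=\lbd\e\,\omega(h)+\psi(h)+\sum_{x=1}^{a-1}v(x).\label{eq:D}
\end{align}
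For $a<h$, \eqref{eq:I1} is of order $\beta^h$. Since $\lbd(1-\e)\omega(D)\ge\beta^{D+1}$, \eqref{eq:I2} is of order $D\beta^D$. Equation \eqref{eq:D} gives $a\beta^D\asymp\beta^h$, so $D=h+O(\log h)$. In every case, the logarithm of the index is $h\log\beta+O(\log h)$, uniformly in $a<h$.

\end{document}
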